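\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bbP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathfrak g}

\title{Limits of State-Dependent Diffusion\\ When the Minimum Value Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engquist, Ren and Yang showed that a driftless diffusion whose variance depends only on time and on the current objective value finds a global minimizer at an algebraic rate, provided that the minimum value is known. We determine the cost of not knowing it. Fix a smooth objective with a unique, nondegenerate global minimizer on a torus of dimension $d\ge2$, and hide only an additive constant. For any bounded, continuous, positive scalar variance rule, the algebraic rate holds for at most countably many values of the constant, and for almost every value the mean error is not $o(1/\sqrt{\log t})$. If the rule converges on an interval of values, its error exponents obey a Kraft-type inequality. This inequality and the logarithmic rate are both sharp. The inequality also holds for the discrete iteration when the variance is monotone in the objective value. Without monotonicity it fails: we construct one discrete rule that converges algebraically on every smooth Morse function with a unique global minimizer.
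\end{abstract}

\noindent\textbf{Key words.} derivative-free optimization, adaptive diffusion, lower bounds, Fokker--Planck equation, simulated annealing

\smallskip
\noindent\textbf{AMS subject classifications.} 90C26, 90C56, 60J60, 35Q84

\section{Introduction}

Noise usually enters a global optimization method as a perturbation of a descent mechanism, and it is removed slowly according to a cooling schedule~\cite{GH,Hajek,HKS}. Engquist, Ren and Yang first allowed the variance to depend on the objective value~\cite{ERY22}. They then showed in~\cite{ERY23} that the descent mechanism can be dropped: a particle that uses no gradients and never compares two function values can still converge at an algebraic rate. Their theorem assumes that the minimum value $f_{\min}$ is known. We ask how much of it survives when this one number is withheld.

To fix ideas, let $f$ be a function on the torus $\Omega=\R^d/\Z^d$ with global minimizer $x_*$. We study the iteration
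\begin{equation}\label{eq:disc}
X_{n+1}=X_n+\sigma_n\big(f(X_n)\big)\,\zeta_n,
\end{equation}
driven by independent standard normal vectors $\zeta_n$, and its continuous counterpart
\begin{equation}\label{eq:sde}
dX_t=\sqrt{2D\big(t,f(X_t)\big)}\;dW_t .
\end{equation}
The scalar functions $\sigma_n$ and $D$ are deterministic and chosen in advance. We call them the \emph{rule}. The rule analyzed in~\cite{ERY23} is
\begin{equation}\label{eq:ery}
D(t,v)=\big((v-f_{\min})^+\big)^\beta+(1+t)^{-\alpha},\qquad \beta>d/2,
\end{equation}
and the conclusion there, for suitable $\alpha$, has the form
\begin{equation}\label{eq:alg}
\bbP\big(|X_t-x_*|>t^{-\nu}\big)\lesssim t^{-\kappa}\qquad\text{for some }\nu,\kappa>0 .
\end{equation}

Write $f=c+g$ with $\min g=0$. We let the designer of the rule know $g$ completely and hide only $c=f_{\min}$. Suppose that $d\ge2$, that $g$ is smooth with a unique, nondegenerate global minimizer, that $X_0$ has a square-integrable density, and that $D$ is bounded, continuous and positive. We prove that~\eqref{eq:alg} can hold for at most countably many $c$, and that
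\[
\limsup_{t\to\infty}\sqrt{\log t}\;\E|X_t-x_*|>0\qquad\text{for almost every }c .
\]
The reason is that different values of $c$ compete for one budget. Let $\kappa(c,h)$ be the exponent with which $\bbP(f(X_t)>c+h)$ decays when $f_{\min}=c$. If the rule converges for all $c$ in an interval $I$, then
\begin{equation}\label{eq:kraft}
\sum_i\kappa(c_i,h_i)\le1
\end{equation}
whenever the intervals $[c_i,c_i+h_i]$ are disjoint, $c_i\in I$ and $0<h_i<\max g$. This resembles Kraft's inequality for prefix codes. Both bounds are sharp, and they yield an exact minimax exponent; see Theorems~\ref{thm:kraft}--\ref{thm:attain} and Corollary~\ref{cor:main}.

For the diffusion we assume no monotonicity in either variable, so reheating, moving thresholds and rapidly oscillating variances are all allowed. For the iteration~\eqref{eq:disc} we prove~\eqref{eq:kraft} when each $\sigma_n$ is nondecreasing, and this restriction cannot be dropped. Theorem~\ref{thm:disc} gives a nonmonotone rule that achieves~\eqref{eq:alg} on all smooth Morse functions with a unique global minimizer, whatever their minimum value.

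Limits on the speed of annealing have a long history. Hajek~\cite{Hajek} identified the critical cooling constant on finite state spaces, and Catoni~\cite{Catoni} and Trouv\'e~\cite{Trouve} found the optimal error exponents. For Langevin annealing, see~\cite{HKS,TZ,KM}. In those results one optimizes over a function of time, and the obstruction is the depth of the local minima. Here we optimize over functions of two variables, and the obstruction is present even when $g$ has no other local minimum. State-dependent noise built on a threshold or an estimate for $f_{\min}$ appears in~\cite{FQG,Choi,Fujino}, and Bena\"im and Miclo~\cite{BM} analyze gradient diffusions that use $f_{\min}$ exactly. Apart from~\cite{ERY23}, the closest work is~\cite{ERY24}, where a driftless diffusion samples a Gibbs measure at a fixed temperature. The rules attaining our bounds are annealed versions of that sampler. We are not aware of an earlier lower bound on the cost of an unknown $f_{\min}$ for~\eqref{eq:disc} or~\eqref{eq:sde}.

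Section~\ref{sec:theory} contains the lower bounds and the rules that attain them. Section~\ref{sec:disc} constructs the nonmonotone discrete rule. Section~\ref{sec:revisit} returns to the algorithm of~\cite{ERY23}, and Section~\ref{sec:concl} lists what remains open.

\section{Lower Bounds via the Fokker--Planck Equation}\label{sec:theory}

We write $\bbP_c$ and $\E_c$ for probability and expectation when the objective is $c+g$, and $|x-y|$ for the distance on $\Omega$. The density $u_c$ of the diffusion~\eqref{eq:sde} solves
\begin{equation}\label{eq:fp}
\partial_tu_c=\Delta(D_cu_c),\qquad D_c(t,x):=D\big(t,c+g(x)\big).
\end{equation}
Throughout this section we assume the following.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} The dimension is $d\ge2$. The function $g\in C^\infty(\Omega)$ is nonnegative, vanishes only at $x_*$, and has a positive definite Hessian $H$ there.
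\item\label{A2} The initial point is independent of the noise and has a density $u_0\in L^2(\Omega)$ that does not depend on $c$.
\end{enumerate}
Let $g_{\max}=\max g$, and let $\gap\in(0,g_{\max}]$ be the smallest positive critical value of $g$.

A \emph{diffusion rule} is a continuous function $D:[0,\infty)\times\R\to(0,1]$. Some upper bound on $D$ is needed to fix the unit of time, and its value does not affect the exponents. A \emph{monotone discrete rule} is a sequence of nondecreasing functions $\sigma_n:\R\to[0,\infty)$; for such a rule $t$ runs over the integers. A rule \emph{converges at $c$} if $X_t\to x_*$ in $\bbP_c$-probability. Its error exponents are
\[
\kappa(c,h):=\liminf_{t\to\infty}\frac{-\log\bbP_c(g(X_t)>h)}{\log t},\qquad
\kappa_0(c):=\inf_{h>0}\kappa(c,h).
\]
Note that~\eqref{eq:alg} implies $\kappa_0(c)\ge\kappa$.

\begin{theorem}\label{thm:kraft}
Assume \ref{A1}--\ref{A2}. Suppose that a diffusion rule or a monotone discrete rule converges at every $c$ in an interval $I$. Then there is a Borel measure $\mu$ on $\R$ with $\mu(\R)\le1$ such that
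\[
\kappa(c,h)\le\mu\big([c,c+h]\big)\qquad\text{for all }c\in I,\ 0<h<g_{\max}.
\]
\end{theorem}

\begin{theorem}\label{thm:log}
Assume \ref{A1}--\ref{A2}. For every diffusion rule and Lebesgue-almost every $c\in\R$,
\[
\limsup_{t\to\infty}\sqrt{\log t}\;\E_c|X_t-x_*|>0 .
\]
If $d\ge3$, then for almost every $c$ the variable $\sqrt{\log t}\,|X_t-x_*|$ does not even tend to zero in $\bbP_c$-probability.
\end{theorem}

The next result shows that both bounds are sharp.

\begin{theorem}\label{thm:attain}
Assume \ref{A1}--\ref{A2}. Let $\mu$ have a smooth positive density on $\R$ and mass at most one, and put $\Theta(v)=\mu((-\infty,v])$. The rule $D(t,v)=(1+t)^{\Theta(v)-1}$ satisfies, for all $c\in\R$ and $h>0$,
\[
\kappa(c,h)\ge\mu\big([c,c+h]\big),\qquad
\limsup_{t\to\infty}\sqrt{\log t}\;\E_c|X_t-x_*|\le\Big(\frac{2\operatorname{tr}H^{-1}}{\Theta'(c)}\Big)^{1/2}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
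Assume \ref{A1}--\ref{A2}.
\begin{enumerate}[label=(\roman*)]
\item For every diffusion rule or monotone discrete rule, $\sum_{c\in J}\kappa_0(c)\le1$ on each interval $J$ of length less than $\gap$. In particular, \eqref{eq:alg} holds for at most countably many $c$.
\item Let $R>0$, $0<h<g_{\max}$ and $R/h\notin\Z$. Then
\[
\sup_D\ \inf_{c\in[0,R]}\kappa(c,h)=\frac1{\lceil R/h\rceil},
\]
where $D$ ranges over the diffusion rules that converge at every $c\in[0,R]$.
\end{enumerate}
\end{corollary}

\begin{remark}
For small $h$ the exponent in (ii) is close to $h/R$. This is the exponent of a Gibbs distribution at temperature $R/\log t$. The length of the interval known to contain $f_{\min}$ thus plays the role that the critical depth plays in simulated annealing.
\end{remark}

The proofs view $X$ as a Brownian motion run on a random clock. Convergence forces the clock to diverge, and boundedness of $D$ keeps its growth at most linear. The main step is to show that if the particle is rarely near level $c+\ell$ when $f_{\min}=c$, then its clock is much slower than the clock for $f_{\min}=c+\ell$.

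\subsection{Preliminaries in the Case of Fixed \texorpdfstring{$c$}{c}}

By \ref{A1}, we have $g\asymp|x-x_*|^2$ and $|\nabla g|^2\le Cg$ on $\Omega$. Moreover $|\nabla g|^2\asymp g$ on $\{g\le\gap/2\}$, and the Morse lemma gives
\begin{equation}\label{eq:levels}
m(s):=\int_{\{g=s\}}\frac{dS}{|\nabla g|}\asymp s^{d/2-1},\qquad
\int_{\{g=s\}}|\nabla g|\,dS\asymp s^{d/2},\qquad 0<s\le\gap/2 .
\end{equation}
For a diffusion rule, define the nondecreasing functions
\[
A_c(T)=\int_0^T\!\!\int_\Omega D_cu_c\,dx\,dt\le T,\qquad
Q_c(T)=\int_0^T\!\!\int_\Omega D_cu_c^2\,dx\,dt .
\]
We call $A_c$ the \emph{clock}. For $z$ of mean zero let $\|z\|_{-1}=\|\nabla\Delta^{-1}z\|_{L^2}$, and set $E_0=\frac12\|u_0-1\|_{-1}^2$. We write $[\varphi]_S^T=\varphi(T)-\varphi(S)$ and
\[
L(s)=s\quad\text{if }d=2,\qquad L(s)=\min(s,1)\quad\text{if }d\ge3 .
\]
By Appendix~\ref{app}, it suffices to prove Lemmas~\ref{lem:clock} and~\ref{lem:key} for smooth $D$ and $u_0$. Part (a) below is a form of the duality estimate of Pierre and Schmitt~\cite{PS}.

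\begin{lemma}\label{lem:clock}
Every diffusion rule has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $Q_c(T)+\frac12\|u_c(T)-1\|_{-1}^2=A_c(T)+E_0$.
\item If $0<r<1/4$ and $\bbP_c(|X_T-x_*|\le r)\ge1/2$, then
$A_c(T)+E_0\ge C_d^{-1}\int_r^{1/4}s^{1-d}\,ds$.
\item Let $\Psi$ be bounded with $\int_\Omega\Psi=1$, and let $U$ solve $\Delta U=\Psi-1$, $U(x_*)=0$. Then
\[
\int_S^T\!\!\int_\Omega D_cu_c\Psi\,dx\,dt=\big[A_c(t)+\E_cU(X_t)\big]_S^T .
\]
If in addition $|\Psi|\le Kr^{-d}\one_{\{|x-x_*|\le Kr\}}$, then $|U(x)|\le C_{K,d}\,r^{2-d}L(|x-x_*|/r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:fp} gives $\frac12\frac d{dt}\|u_c-1\|_{-1}^2=-\int D_cu_c(u_c-1)$, which is (a).

For (b), let $\varphi$ equal $1$ on the ball $B_r(x_*)$, vanish outside $B_{1/4}(x_*)$, and be harmonic in between. The larger ball has volume at most $1/4$, so
\[
\tfrac14\le\int\varphi\,(u_c(T)-1)\le\|\nabla\varphi\|_{L^2}\|u_c(T)-1\|_{-1}.
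\]
Since $\|\nabla\varphi\|_{L^2}^2=|\mathbb S^{d-1}|\big/\int_r^{1/4}s^{1-d}ds$, the claim follows from (a).

The identity in (c) comes from testing~\eqref{eq:fp} with $U$. The Green function $G$ of the torus satisfies $|\nabla G(x)|\le C|x|^{1-d}$, so $|\nabla U|\le Cr^{1-d}$. For $d\ge3$ we also have $|G(x)|\le C|x|^{2-d}$, so $|U|\le Cr^{2-d}$.
\end{proof}

\subsection{Comparison of Two Minimum Values}

The solutions $u_c$ and $u_{c+\ell}$ see the same coefficient at points where their objective values agree. We exploit this through a bilinear functional of the two distributions of values, loosely in the spirit of the interaction functionals used for conservation laws~\cite{Glimm}. It is essential that no constant below depends on the rule.

\begin{lemma}\label{lem:key}
Let $0<\ell<g_{\max}$ and $0<\delta<\min(\ell,\gap/2)$, and suppose that $[\ell-\delta,\ell+\delta]$ contains no critical value of $g$. There are constants $\eta,C>0$ and continuous functions $U,V$ on $\Omega$, depending only on $g,\ell,\delta$, with the following property. If $p>0$ and a diffusion rule satisfies
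\begin{equation}\label{eq:hyp}
\bbP_c\big(g(X_t)\ge\ell-\delta\big)\le p,\qquad
\bbP_{c+\ell}\big(g(X_t)\ge\eta\ell\big)\le\eta\qquad\text{for }S\le t\le T,
\end{equation}
then
\begin{equation}\label{eq:key}
\big[A_c+\E_cU(X_t)\big]_S^T\le Cp\Big(\ell^{1-d/2}+\big[A_{c+\ell}+Q_{c+\ell}+\E_{c+\ell}V(X_t)\big]_S^T\Big).
\end{equation}
When $\ell\le\gap/3$ and $\delta=\ell/2$, the constants depend only on $g$, and
\begin{equation}\label{eq:UV}
|U(x)|+|V(x)|\le C\ell^{1-d/2}L\big(|x-x_*|/\sqrt\ell\,\big).
\end{equation}
\end{lemma}

\begin{proof}
We may take $c=0$ and $p\le1$. We display all powers of $\ell$, so that by~\eqref{eq:levels} every constant $C$ is uniform when $\ell\le\gap/3$ and $\delta=\ell/2$. The number $\eta\in(0,1)$ is fixed at the end.

\emph{Step 1: an identity.} Let $f_1=g$ and $f_2=\ell+g$, with densities $u_1,u_2$ and coefficients $D_i=D(t,f_i)$. Put $W=[\ell-\delta,\ell+\delta]$ and $\phi(v)=\phi_0((v-\ell)/\delta)$, where $\phi_0\in C_c^\infty(-1,1)$ is fixed with $0\le\phi_0\le1=\phi_0(0)$. For $v\in W$ define
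\[
F_i(t,v)=\int_{\{f_i>v\}}u_i\,dx,\qquad
\rho_i(t,v)=-\partial_vF_i=\int_{\{f_i=v\}}\frac{u_i}{|\nabla g|}\,dS .
\]
The function $F_1$ is smooth on $W$. The function $F_2$ is Lipschitz there, because $m$ is bounded near $0$ for $d\ge2$. Set $b_i=\nabla\cdot(\phi(f_i)\nabla g)$, so that $|b_i|\le C\one_{\{f_i\in W\}}$. For $(i,j)\ne(2,2)$ let
\begin{gather*}
N_{ij}=\int_W\phi F_iF_j\,dv,\qquad
M_{ij}=\int_\Omega D_iu_i\,F_j(t,f_i)\,b_i\,dx,\\
K_{ij}=\int_\Omega D_iu_i\,\phi(f_i)\,\rho_j(t,f_i)\,|\nabla g|^2\,dx .
\end{gather*}
At a fixed time put $\Phi_j(v)=\int_{-\infty}^v\phi F_j$. Fubini's theorem and~\eqref{eq:fp} give
\[
\int_W\phi F_j\,\partial_tF_i\,dv=\int_\Omega\Phi_j(f_i)\,\partial_tu_i\,dx
=\int_\Omega D_iu_i\,\Delta\big(\Phi_j(f_i)\big)\,dx=M_{ij}-K_{ij}.
\]
Consequently,
\begin{equation}\label{eq:N}
N_{11}'=2M_{11}-2K_{11},\qquad N_{12}'=M_{12}+M_{21}-K_{12}-K_{21}.
\end{equation}
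Below, $\iint$ denotes integration over $[S,T]\times\Omega$.

\emph{Step 2: the self-interaction.} By~\eqref{eq:hyp}, $F_1\le p$ on $W$. Hence $0\le N_{11}\le2\delta p^2$, and the first identity in~\eqref{eq:N} yields
\begin{equation}\label{eq:self}
\int_S^TK_{11}\,dt\le p\iint D_1u_1|b_1|+\delta p^2 .
\end{equation}

\emph{Step 3: the cross-interaction.} We have $|\nabla g|^2\asymp\ell$ on $\{f_1\in W\}$ and $|\nabla g|^2\le C\ell$ on $\{f_2\in W\}$. Both equations use the same rule $D(t,v)$, so the coarea formula gives
\[
K_{11}\ge\frac\ell C\int_WD\phi\rho_1^2\,dv,\qquad
K_{12}+K_{21}\le C\ell\int_WD\phi\rho_1\rho_2\,dv .
\]
The density $\rho_2$ vanishes for $v<\ell$. For $v>\ell$, the Cauchy--Schwarz inequality gives
$\rho_2^2\le m(v-\ell)\int_{\{f_2=v\}}u_2^2|\nabla g|^{-1}dS$. Therefore
\[
\int_WD\phi\rho_2^2\,dv\le C\ell^{d/2-1}\int_\Omega D_2u_2^2\,dx .
\]
Young's inequality now gives
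\begin{equation}\label{eq:cross}
K_{12}+K_{21}\le\frac\eta p\,K_{11}+\frac{Cp}\eta\,\ell^{d/2}\int_\Omega D_2u_2^2\,dx .
\end{equation}

\emph{Step 4: the remaining terms.} Let $\chi=\one_{\{g\le\ell\}}/|\{g\le\ell\}|$. Using $F_1\le p$ again,
\begin{equation}\label{eq:M21}
0\le N_{12}\le2\delta p,\qquad |M_{21}|\le Cp\,\ell^{d/2}\int_\Omega D_2u_2\chi\,dx .
\end{equation}
Next, $F_2=1$ for $v<\ell$, while $F_2\le\eta$ for $v>(1+\eta)\ell$ by~\eqref{eq:hyp}. Define
\[
\Psi_0=b_1\one_{\{g<\ell\}}-|b_1|\one_{\{\ell\le g\le(1+\eta)\ell\}}-2\eta|b_1| .
\]
Then
\begin{equation}\label{eq:M12}
M_{12}\ge\int_\Omega D_1u_1\big(\Psi_0+\eta|b_1|\big)\,dx .
\end{equation}
Integrate the second identity in~\eqref{eq:N} over $[S,T]$ and insert~\eqref{eq:self}--\eqref{eq:M12}. The term $\eta\iint D_1u_1|b_1|$ cancels, leaving
\begin{equation}\label{eq:almost}
\iint D_1u_1\Psi_0\le3\delta p+\frac{Cp}\eta\,\ell^{d/2}\iint D_2u_2(u_2+\chi).
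\end{equation}
The divergence theorem and the bound $m\le C\ell^{d/2-1}$ on $W$ give
\[
\int_\Omega\Psi_0\,dx\ge\int_{\{g=\ell\}}|\nabla g|\,dS-C\eta\,\ell^{d/2}.
\]
Fix $\eta$ so small that the right side is at least $\ell^{d/2}/C$. Divide~\eqref{eq:almost} by $\int\Psi_0$, and apply Lemma~\ref{lem:clock}(c) to $\Psi_0/\int\Psi_0$ and to $\chi$. This defines $U$ and $V$ and proves~\eqref{eq:key}. Taking $r=\sqrt\ell$ there gives~\eqref{eq:UV}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kraft}}

For a monotone discrete rule put $\hat\sigma_k=\min(\sigma_k,1)$, and define the clock by
\[
A_c(n)=\sum_{k<n}\E_c\,\hat\sigma_k\big(c+g(X_k)\big)^2\le n .
\]
For either kind of rule, the growth exponent of the clock is
\[
\theta(c)=\limsup_{t\to\infty}\frac{\log(1+A_c(t))}{\log t}\in[0,1].
\]

\begin{proposition}\label{prop:pair}
Suppose that a diffusion rule or a monotone discrete rule converges at $c$, and let $0<h<g_{\max}$. Then $\kappa(c,h)\le1-\theta(c)$. If the rule also converges at $c+\ell$, where $\ell\in(h,g_{\max})$ is a regular value of $g$, then
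\[
\kappa(c,h)\le\theta(c+\ell)-\theta(c).
\]
\end{proposition}

\begin{proof}
Let $\kappa\ge0$ be any number with $\bbP_c(g(X_t)>h)\le Ct^{-\kappa}$ for $t\ge1$. Put $\tilde A(t)=t$ for the first claim and $\tilde A=A_{c+\ell}$ for the second, and let $\tilde\theta$ be the growth exponent of $\tilde A$. We will show that $A_c(t)\to\infty$ and that, with $C$ independent of $K$,
\begin{equation}\label{eq:dyadic}
A_c(2^{K+1})\le C+C\sum_{k=0}^K2^{-k\kappa}\big(1+\tilde A(2^{k+1})\big).
\end{equation}
These two facts suffice. If $\tilde\theta<\kappa$, the series converges, which contradicts $A_c\to\infty$. Hence $\tilde\theta\ge\kappa$, and then~\eqref{eq:dyadic} gives $\theta(c)\le\tilde\theta-\kappa$. The supremum of the admissible $\kappa$ is $\kappa(c,h)$.

\emph{Diffusion rules.} The clock diverges by Lemma~\ref{lem:clock}(b). Lemma~\ref{lem:clock}(c), with $\Psi$ supported in $\{g>h\}$, gives
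\[
A_c(T)\le C+C\int_0^T\bbP_c(g(X_t)>h)\,dt,
\]
which implies~\eqref{eq:dyadic} for $\tilde A(t)=t$. For the second claim, choose $\delta<\ell-h$ small enough for Lemma~\ref{lem:key}. For all large $k$, condition~\eqref{eq:hyp} holds on $[2^k,2^{k+1}]$ with $p=C2^{-k\kappa}$. Sum~\eqref{eq:key} over these $k$. The left sides telescope, $U$ and $V$ are bounded, and $Q_{c+\ell}\le A_{c+\ell}+E_0$ by Lemma~\ref{lem:clock}(a). This gives~\eqref{eq:dyadic}.

\emph{Monotone discrete rules.} Realize the iteration as $X_n=X_0+W_{\tau_n}$, where $W$ is a Brownian motion and $\tau_n=\sum_{k<n}\sigma_k(f(X_k))^2$ are stopping times. If $A_c$ were bounded, then $\tau_\infty<\infty$ almost surely and $X_n\to X_0+W_{\tau_\infty}$. Brownian motion does not hit points when $d\ge2$, so this limit differs from $x_*$ almost surely. Hence $A_c\to\infty$.

Let $O=\{h<g<\ell\}$; for the first claim any $\ell\in(h,g_{\max})$ will do. Take $0\le\psi\in C_c^\infty(O)$ with $\int\psi=1$, solve $\Delta U=\psi-1$, and write $P_s\varphi(x)=\E\varphi(x+s\zeta)$. By Taylor's formula there is $s_0\in(0,1)$ such that $U-P_sU\ge s^2/4$ outside $O$ for $s\le s_0$. Outside $O$ we also have $P_s\psi-\psi=P_s\psi\ge0$, and $P_s\psi$ is bounded below by a positive constant for $s\ge s_0$. Thus, for a large constant $\Lambda$, the smooth function $w=\Lambda\psi-U$ satisfies
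\[
P_sw-w\ge\big(\tfrac14-C\one_O\big)\min(s^2,1)\qquad\text{on }\Omega,\text{ for all }s\ge0 .
\]
Sum this along the iteration. Since $w$ is bounded and $\sigma_k$ is nondecreasing,
\[
A_c(n)\le C+C\sum_{k<n}\bbP_c\big(g(X_k)>h\big)\,\hat\sigma_k(c+\ell)^2 .
\]
Monotonicity also gives $\hat\sigma_k(c+\ell)^2\le A_{c+\ell}(k+1)-A_{c+\ell}(k)\le1$. Both cases of~\eqref{eq:dyadic} follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
Every $\ell\in(0,\gap)$ is a regular value and $\kappa(c,h)\ge0$, so $\theta$ is nondecreasing on $I$ by Proposition~\ref{prop:pair}. Redefine $\theta$ to be $0$ to the left of $I$ and $1$ to the right of $I$, and let $\mu$ be its Lebesgue--Stieltjes measure. For $c\in I$ and every regular value $\ell\in(h,g_{\max})$, one of the two claims of the proposition gives $\kappa(c,h)\le\theta(c+\ell)-\theta(c)$. By Sard's theorem we may let $\ell\downarrow h$. The limit is at most $\mu([c,c+h])$.
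\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

We now apply Lemma~\ref{lem:key} with gaps $\ell$ as small as a multiple of $1/\log t$. Both assertions follow if the set of $c$ with
\begin{equation}\label{eq:toofast}
\E_c\,L\big(\sqrt{\log t}\,|X_t-x_*|\big)\longrightarrow0
\end{equation}
is null. Suppose that it is not. The expectation is continuous in $(c,t)$ by Appendix~\ref{app}. By Egorov's theorem, \eqref{eq:toofast} holds uniformly on a compact set $\mathcal E$ of measure $3a>0$ and diameter at most $\gap/3$. For $0<s<3a$ put
\[
c(s)=\min\{c:\ |\mathcal E\cap(-\infty,c]|\ge s\}\in\mathcal E .
\]
Then $c(s')-c(s)\ge s'-s$ for $s'>s$. Define
\[
h_k=2^{-k},\qquad T_k=2^{a/(2h_k)},\qquad \gamma_k=h_k^{1-d/2}\ge1,\qquad\Gamma_K=\sum_{k=0}^K\gamma_k .
\]
Fix a small $\eps>0$. Constants $C$ below do not depend on $\eps$, and constants $C_\eps$ do not depend on $K$. We have $\log T_k\asymp1/h_k$ and $L(\lambda s)\le\max(\lambda,1)L(s)$. Hence there is $k_0$ with $h_{k_0}<a$ such that
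\begin{equation}\label{eq:unif}
\E_c\,L\big(|X_t-x_*|/\sqrt{h_k}\,\big)\le\eps\qquad\text{for }k\ge k_0,\ t\ge T_k,\ c\in\mathcal E .
\end{equation}

\emph{One time block.} Introduce the nonnegative increments
\[
\alpha_k(s)=\big[A_{c(s)}\big]_{T_k}^{T_{k+1}},\qquad
\beta_k(s)=\big[A_{c(s)}+Q_{c(s)}\big]_{T_k}^{T_{k+1}}\le2T_{k+1}+E_0 .
\]
Let $0<s<2a$ and $k\ge k_0$. Take $c=c(s)$, $\ell=c(s+h_k)-c(s)\in[h_k,\gap/3]$ and $\delta=\ell/2$. By~\eqref{eq:unif} and Markov's inequality, both probabilities in~\eqref{eq:hyp} are at most $C\eps$ for $t\ge T_k$. So Lemma~\ref{lem:key} applies with $p=C\eps$ when $\eps$ is small. By~\eqref{eq:UV} and~\eqref{eq:unif}, the terms involving $U$ and $V$ are at most $C\eps\gamma_k$ in absolute value. We obtain
\begin{equation}\label{eq:block}
\alpha_k(s)\le C\eps\big(\gamma_k+\beta_k(s+h_k)\big).
\end{equation}

\emph{Averaging over the minimum value.} The weights $w_k(s)=2^{-(s-a)^+/h_k}\le1$ are nonincreasing in $k$. They satisfy $w_k(s-h_k)\le2w_k(s)$, and $w_k(s)\le1/T_{k+1}$ for $s\ge2a$. Therefore
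\[
\int_0^{2a}w_k(s)\beta_k(s+h_k)\,ds\le2\int_0^{2a+h_k}w_k\beta_k\,ds\le2\int_0^{2a}w_k\beta_k\,ds+C .
\]

\emph{Summing over the blocks.} Lemma~\ref{lem:clock}(a) gives, for every $j\ge k_0$,
\[
\sum_{k=k_0}^j\beta_k\le2A_{c(s)}(T_{j+1})+E_0\le2\sum_{k=k_0}^j\alpha_k+2T_{k_0}+E_0 .
\]
Since the weights decrease in $k$, summation by parts yields
\[
\sum_{k=k_0}^Kw_k\beta_k\le2\sum_{k=k_0}^Kw_k\alpha_k+2T_{k_0}+E_0 .
\]
Put $Z_K=\sum_{k=k_0}^K\int_0^{2a}w_k\alpha_k\,ds$, which is finite. Multiplying~\eqref{eq:block} by $w_k$, integrating and summing, we find $Z_K\le C\eps(\Gamma_K+Z_K)+C_\eps$. For small $\eps$ this gives
\begin{equation}\label{eq:upper}
Z_K\le C\eps\,\Gamma_K+C_\eps .
\end{equation}

On the other hand, by~\eqref{eq:unif}, Lemma~\ref{lem:clock}(b) applies at time $T_{K+1}$ with $r=\sqrt{h_{K+1}}$. For large $K$ the integral in that lemma is comparable to $\Gamma_K$. As $w_k=1$ on $(0,a)$,
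\[
Z_K\ge\int_0^a\big(A_{c(s)}(T_{K+1})-T_{k_0}\big)\,ds\ge\Gamma_K/C-C_\eps .
\]
Since $\Gamma_K\to\infty$, this contradicts~\eqref{eq:upper} when $\eps$ is small. \qed

\subsection{Proofs of Theorem~\ref{thm:attain} and Corollary~\ref{cor:main}}

As in~\cite{ERY23}, we compare the density with the instantaneous equilibrium. To avoid any loss in the exponent, we use the $L^q$ method of Holley and Stroock~\cite{HS}.

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Let $f=c+g$ and $\tau=1+t$, and let $\bar u=Z^{-1}\tau^{-\Theta(f)}$ with $Z=\int\tau^{-\Theta(f)}dx$. Then $\lambda:=D_c\bar u$ does not depend on $x$, and
\[
|\partial_t\log\bar u|\le1/\tau,\qquad\bar u\le\lambda\,\tau^{1-\Theta(c)} .
\]
The second bound and the Poincar\'e inequality on $\Omega$ give
$\operatorname{Var}_{\bar u}(\varphi)\le\lambda\tau^{1-\Theta(c)}\int|\nabla\varphi|^2dx$.
For $t>0$ the function $y=u_c/\bar u$ is smooth and positive, and $\partial_tu_c=\lambda\Delta y$. For $q\ge2$, the moment $Y_q=\int y^q\bar u\,dx$ therefore satisfies
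\begin{align*}
Y_q'&=-\frac{4(q-1)}q\,\lambda\int|\nabla y^{q/2}|^2dx-(q-1)\int y^q\,\partial_t\bar u\,dx\\
&\le-\tau^{\Theta(c)-1}\big(Y_q-Y_{q/2}^2\big)+\frac q\tau\,Y_q .
\end{align*}
Since $\Theta(c)>0$, for large $t$ we have $Y_q'\le-\frac12\tau^{\Theta(c)-1}(Y_q-2Y_{q/2}^2)$. Starting from $Y_1=1$, we get $\limsup Y_2\le2$. By induction, $\limsup Y_q<\infty$ for $q=2,4,8,\dots$.

Laplace's method gives
\[
Z\asymp\tau^{-\Theta(c)}(\log\tau)^{-d/2},\qquad
\int|x-x_*|^2\,\bar u\,dx\sim\frac{\operatorname{tr}H^{-1}}{\Theta'(c)\log\tau}.
\]
The bound on the mean error follows from the Cauchy--Schwarz inequality. By H\"older's inequality,
\[
\bbP_c(g(X_t)>h)\le Y_q^{1/q}\big(\tau^{-\Theta(c+h)}/Z\big)^{1-1/q}.
\]
Thus $\kappa(c,h)\ge(1-1/q)(\Theta(c+h)-\Theta(c))$, and we let $q\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Let $c_1<\dots<c_N$ be points of $J$ with $\kappa_0(c_i)>0$. The rule converges at each of them, and their differences are regular values of $g$. Proposition~\ref{prop:pair} gives $\kappa_0(c_i)\le\theta(c_{i+1})-\theta(c_i)$ for $i<N$, and $\kappa_0(c_N)\le1-\theta(c_N)$. Add these inequalities.

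(ii) Let $N=\lceil R/h\rceil$. Since $(N-1)h<R$, there are $N$ disjoint intervals $[c_i,c_i+h]$ with $c_i\in[0,R]$. By Theorem~\ref{thm:kraft}, some $\kappa(c_i,h)$ is at most $1/N$.

Conversely, pick $h'\in(R/N,h)$. Each interval $(c,c+h)$ with $c\in[0,R]$ contains one of the points $h',2h',\dots,Nh'$. By compactness, there is $r>0$ such that each contains the $r$-neighborhood of one of these points. Apply Theorem~\ref{thm:attain} with a measure that gives each such neighborhood mass at least $(1-\eps)/N$, and let $\eps\to0$.
\end{proof}

\section{Nonmonotone Rules for the Discrete Iteration}\label{sec:disc}

A continuous path must cross every intermediate level of $f$, so a thin set of values on which the variance is tiny obstructs all particles that need to pass it. The iteration~\eqref{eq:disc} can jump over such a set. We use this to park the particle in a thin set of values, where it is unaffected by the large steps prescribed for a particle that is searching.

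\begin{theorem}\label{thm:disc}
Let $d\ge2$ and $\kappa,\nu>0$ with $\kappa+(d+2)\nu<1$. There are Borel functions $\sigma_n:\R\to[0,1]$, depending only on $d,\kappa,\nu$, with the following property. For every smooth Morse function $f$ on $\Omega$ with a unique global minimizer $x_*$, and every initial point, the iteration~\eqref{eq:disc} satisfies
\[
\bbP\big(|X_n-x_*|>n^{-\nu}\big)\le C_f\,n^{-\kappa},\qquad n\ge1 .
\]
\end{theorem}

\subsection{The Rule}

Choose $a>0$ with $\kappa<1/(1+a)$ and $(d+2)\nu<a/(1+a)$. Put $b=\kappa(1+a)<1$. Choose $\gamma$ with $\nu(1+a)<\gamma<a/(d+2)$, and an integer $N$ with $Na/4\ge a+2$. Time is divided into rounds $j=1,2,\dots$. The parameters of round $j$ are
\[
M=\lceil j^a\rceil,\quad w=j^{-a/2},\quad q=j^{-b},\quad\lambda=j^{-2a-4},\quad
s_i=\lambda^{4i},\quad\delta_i=\lambda^{4i+2},
\]
for $1\le i\le N+1$. Write $\|z\|$ for the distance from $z$ to $\Z$. The parking set is
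\[
B=\big\{v\in\R:\ \|v/\delta_i\|\le2w\text{ for }1\le i\le N,\ \ \|v/\delta_{N+1}\|>q\big\}.
\]
The round has four phases.
\begin{enumerate}
\item One step with $\sigma\equiv\lambda$.
\item For $i=1,\dots,N$ in turn, $M$ steps with $\sigma(v)=s_i\one\{\|v/\delta_i\|>w\}$.
\item One step with $\sigma\equiv s_{N+1}$.
\item For $k=1,\dots,M$, one step with $\sigma(v)=\one\{v\notin B,\ v>v_k\}$, where $v_k=(2k/M-1)\log j$.
\end{enumerate}
We say that the particle is \emph{released} if its value is outside $B$ when phase 4 begins. A particle that is not released does not move in phase 4. The moving level $v_k$ recalls Dueck's great deluge heuristic~\cite{Dueck}, although here the requirement is relaxed over time and no move is ever rejected.

\subsection{Proof of Theorem~\ref{thm:disc}}

Constants may now depend on $f$, and $j$ is large. Because $f$ is Morse, $|\{|\nabla f|\le z\}|\le Cz^d$, and the level sets of $f$ have uniformly bounded area.

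\begin{lemma}\label{lem:release}
From any position at the start of round $j$, the probability of release lies in $[q/4,6q]$.
\end{lemma}

\begin{proof}
Suppose that $|\nabla f(x)|\ge\lambda^2$, and expand $f(x+s_i\zeta)/\delta_i$ to first order. The linear term is Gaussian with standard deviation at least $1$, so its density modulo $1$ lies in $[1/2,2]$. On $\{|\zeta|\le j\}$ the remainder is at most $Cj^2s_i^2/\delta_i\le Cj^2\lambda^2\le\lambda$. Both $\lambda$ and $\bbP(|\zeta|>j)$ are $o(\min(w,q))$. Hence
\begin{equation}\label{eq:digit}
y/2\le\bbP\big(\|f(x+s_i\zeta)/\delta_i\|\le y\big)\le5y\qquad\text{for }y\in\{w,q\}.
\end{equation}

After phase 1 the position has density at most $C\lambda^{-d}$. So $|\nabla f|\ge2\lambda^2$ there, except with probability $C\lambda^d$. Except with probability $o(q)$, all noise vectors of the round have length at most $j$. In that case the steps of phases 2 and 3 with $\sigma\le s_i$ have total length at most
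\begin{equation}\label{eq:drift}
(NM+1)\,j\,s_i\le s_i/\lambda .
\end{equation}
With $i=1$, this shows that $|\nabla f|\ge\lambda^2$ throughout phases 2 and 3, except with probability $o(q)$.

By~\eqref{eq:digit}, the probability that this gradient bound holds and stage $i$ of phase 2 ends with $\|f/\delta_i\|>w$ is at most $(1-w/2)^M=o(q)$. By~\eqref{eq:drift}, the later steps of phases 2 and 3 change $f/\delta_i$ by at most $Cs_{i+1}/(\lambda\delta_i)=C\lambda\le w$. So the first $N$ conditions defining $B$ hold after phase 3, except with probability $o(q)$. By~\eqref{eq:digit}, the last condition fails with probability between $q/2-o(q)$ and $5q+o(q)$.
\end{proof}

\begin{lemma}\label{lem:flood}
From any position at which it is released, the particle ends round $j$ within distance $Cj^{-\gamma}$ of $x_*$, except with probability $Cj^{-2}$.
\end{lemma}

\begin{proof}
The $i$th condition in $B$ defines intervals of length $4w\delta_i$ with spacing $\delta_i$. Each meets at most $8w\delta_i/\delta_{i+1}$ intervals of the next generation. Hence $|B\cap f(\Omega)|\le Cw^N$. Split $\Omega$ according to whether $|\nabla f|\le w^{N/2}$, and use the coarea formula where the gradient is larger. This gives
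\[
|f^{-1}(B)|\le Cw^{N/2}\le Cj^{-a-2}.
\]
A step with $\sigma=1$ has a density on $\Omega$ that is bounded above and below by positive constants. So the probability that some step of phase 4 lands in $f^{-1}(B)$ is at most $Cj^{-2}$. Otherwise the particle stops only at an index $k$ with $f\le v_k$. It then stays at rest, because $v_k$ increases.

Let $r=j^{-\gamma}$. At least $Mr^2/(3\log j)$ indices $k$ satisfy $r^2\le v_k-f_{\min}\le2r^2$. At each of them, a moving particle lands in $\{f\le f_{\min}+r^2\}$ with probability at least $r^d/C$, and then remains there. A particle that stops at or before these indices has $f\le f_{\min}+2r^2$. So the round ends with $f\le f_{\min}+2r^2$, except with additional probability $\exp(-Mr^{d+2}/(C\log j))$. This is $O(j^{-2})$ because $(d+2)\gamma<a$. Finally, $f-f_{\min}\asymp|x-x_*|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
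Let step $n$ belong to round $J$, so that $n\asymp J^{1+a}$. By the two lemmas and~\eqref{eq:drift}, each of the following fails with probability $O(J^{-b})$:
\begin{itemize}
\item there is no release in round $J$;
\item there is a release in some round $j$ with $J/2\le j<J$;
\item every release in those rounds ends within $CJ^{-\gamma}$ of $x_*$;
\item the steps in phases 1--3 of all rounds $J/2\le j\le J$ have total length at most $CJ^{-2a-2}$.
\end{itemize}
Indeed, the first three failure probabilities are at most $6J^{-b}$, $\exp(-J^{1-b}/C)$ and $C/J$. The fourth statement holds unless some noise vector in one of these rounds $j$ is longer than $j$.

When all four hold, we follow the particle from its last release and find $|X_n-x_*|\le CJ^{-\gamma}$. This is at most $n^{-\nu}$ for large $n$, and $J^{-b}\asymp n^{-\kappa}$.
\end{proof}

\section{Revisiting the Adaptive Diffusion Algorithm in\texorpdfstring{~\cite{ERY23}}{}}\label{sec:revisit}

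The exponent obtained in~\cite{ERY23} for $\bbP(|X_t-x_*|>\delta)$ does not deteriorate as $\delta\to0$. In the language of Theorem~\ref{thm:kraft}, such behavior requires an atom of $\mu$ at $f_{\min}$. The rule~\eqref{eq:ery} can afford it because it serves a single minimum value. By Corollary~\ref{cor:main}(i), no diffusion rule has this behavior on an interval of minimum values, however short the interval is and whatever replaces the power law and the schedule in~\eqref{eq:ery}.

When $f_{\min}$ is unknown, \cite{ERY23} proposes replacing it by the smallest value seen so far. That variant stores a function value and compares it with later ones, so it is not of the form~\eqref{eq:sde}. Our results show that, within the continuous model, some departure from diffusion rules is necessary for an algebraic rate.

The discrete iteration behaves differently. With monotone variances, including vanishing ones and the step functions of~\cite{ERY22} with preset thresholds, it obeys the same budget. With nonmonotone variances, Theorem~\ref{thm:disc} reaches every exponent $\kappa<1$ on Morse functions without knowing $f_{\min}$. For comparison, the exponents proved in~\cite{ERY23} with $f_{\min}$ known are below $2/5$. The construction uses $O(\log n)$ low-order digits of $f(X_n)$ as a substitute for memory. It needs very accurate evaluations, and we do not propose it as a practical method.

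\section{Concluding remarks}\label{sec:concl}

For diffusion rules under \ref{A1}--\ref{A2}, hiding the minimum value reduces the attainable accuracy from a power of $t$ to $1/\sqrt{\log t}$ for almost every minimum value, and the error exponents share a budget of one. The Fokker--Planck equation does not capture everything the discrete iteration can do, since a nonmonotone discrete rule escapes both limits.

Our lower bounds concern guarantees that hold at all large times, as in~\cite{ERY23}. They do not cover rules tuned to a given terminal time, randomized schedules or matrix-valued variances. We have not proved Theorem~\ref{thm:log} for monotone discrete rules, and we do not claim that the region $\kappa+(d+2)\nu<1$ in Theorem~\ref{thm:disc} is optimal. It would also be interesting to know whether noise in the evaluations restores~\eqref{eq:kraft} for all discrete rules.

\appendix
\section{Reduction to smooth coefficients}\label{app}

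We use two facts from~\cite[Chapters 7 and 11]{SV}. The martingale problem for a bounded, continuous, positive definite diffusion matrix is well posed. Its solution depends weakly continuously on the initial law and on the matrix, under bounded and locally uniform convergence of the latter.

Given a diffusion rule $D$, choose smooth diffusion rules $D^n\to D$ locally uniformly, and smooth probability densities $u_0^n\to u_0$ in $L^2$. Fix $c$ and $T$, and let $u^n$ be the corresponding smooth solutions of~\eqref{eq:fp}. The coefficients $D_c^n$ have a common positive lower bound on $[0,T]\times\Omega$. By Lemma~\ref{lem:clock}(a) for smooth data, $u^n$ is bounded in $L^2((0,T)\times\Omega)$. The difference $z=u^n-u^k$ satisfies
\[
\frac12\frac d{dt}\|z\|_{-1}^2+\int D_c^nz^2\,dx=-\int(D_c^n-D_c^k)\,u^kz\,dx .
\]
Hence $u^n$ is a Cauchy sequence in $L^2((0,T)\times\Omega)\cap C([0,T];H^{-1})$. By the facts above, its limit is the law $u_c$ of~\eqref{eq:sde}. The same estimate shows that $(c,t)\mapsto u_c(t)$ is weakly continuous.

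It follows that $A_c$, $Q_c$, $\|u_c(t)-1\|_{-1}$ and the expectations of continuous functions pass to the limit. This proves Lemma~\ref{lem:clock}(a) and (c) in general, and (b) follows from (a) as before. For a closed set $F\subset\Omega$, the portmanteau theorem and the compactness of $[S,T]$ give
\[
\limsup_{n\to\infty}\ \sup_{S\le t\le T}\int_Fu^n(t)\,dx\le\sup_{S\le t\le T}\bbP_c(X_t\in F).
\]
So if $D$ satisfies~\eqref{eq:hyp} with $(p,\eta/2)$, then $D^n$ satisfies it with $(2p,\eta)$ for large $n$. Lemma~\ref{lem:key} follows in general after halving $\eta$ and doubling $C$.

\end{document}
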